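\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On the Nearly Linear Convergence of Proximal Splitting Without an Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Proximal splitting minimizes the sum of a smooth and a non-smooth convex function at a linear rate when a local error bound holds. The bound can fail, already for nuclear norm regularized least squares, and the method can then be polynomially slow. We show that changing only the lengths of its steps removes this barrier. We construct one random sequence $\rho_0,\rho_1,\dots$, independent of the problem, and stretch the $t$-th step to length $\rho_t$ whenever it is shorter. For every finite-dimensional problem of this type that has a solution, the best objective gap after $t$ iterations is then almost surely at most $\exp(-t^{\gamma}/3)$ for all large $t$. The exponent $\gamma>0$ depends only on the number of directions in which the error bound fails. For nuclear norm problems this gives nearly linear convergence without strict complementarity, with an exponent controlled by the multiplicity of one singular value.
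\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:main}
\min_{x\in X}\quad F(x)=f_1(x)+f_2(x),
\end{equation}
where $X\subseteq\R^n$ is closed and convex, $f_1$ is closed and convex, and $f_2:\R^n\to\R$ is convex with an $L$-Lipschitz gradient. We add the indicator function of $X$ to $f_1$. Our only standing assumption is that \eqref{eq:main} has a nonempty solution set $X^*$, with finite optimal value $F^*$.

\subsection{Motivating Applications}
{\it Matrix LASSO Problem:} A matrix of low rank is commonly estimated from linear measurements $b$ by solving
\begin{equation}\label{eq:mlasso}
\min_{Y\in\R^{n_1\times n_2}}\ \tfrac12\|\mathcal A Y-b\|^2+\lambda\|Y\|_*,
\end{equation}
where $\lambda>0$ and $\|\cdot\|_*$ is the nuclear norm. Matrix completion is the case in which $\mathcal A$ samples entries.

{\it Semidefinite Least Squares:} Replacing the regularizer in \eqref{eq:mlasso} by the constraint $Y\succeq0$ gives a problem that includes every feasible semidefinite system, however degenerate.

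{\it Degenerate Smooth Problems:} When $f_1=0$, problem \eqref{eq:main} includes all smooth convex functions with a singular Hessian at the solution. Such a function may grow at different orders in different directions, or more slowly than any power.

\subsection{First Order Methods for Problem \eqref{eq:main}}
The proximal splitting method (PSM) iterates the map
\begin{equation}\label{eq:T}
Tx=\prox_{\alpha f_1}(x-\alpha\nabla f_2(x)).
\end{equation}
Its relaxed form is $x^{t+1}=x^t+\omega_t(Tx^t-x^t)$, usually with $\omega_t\le1$ \cite{CW}. Building on Luo and Tseng \cite{LT}, Kadkhodaie, Sanjabi and Luo \cite{KSL} proved that a whole class of approximate proximal splitting (APS) methods converges linearly under a local error bound. The bound holds for the LASSO and the group LASSO \cite{Tseng}. They closed by asking for an extension to the nuclear norm.

Later work showed what stands in the way. Zhou and So \cite{ZS} proved the error bound for \eqref{eq:mlasso} under strict complementarity and showed that it can fail otherwise. Recent analyses such as \cite{Shen} still make this assumption. The statistical analysis in \cite{ANW} avoids it, but gives a linear rate only down to the statistical precision. For constant step sizes, an error bound is essentially necessary for linear convergence \cite{NNG,DL}. Weaker H\"older bounds give polynomial rates, even with restarted acceleration \cite{BNPS,RA}.

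Varying the step size is known to help. Silver step sizes improve the general convex rate to about $t^{-1.27}$ \cite{AP,BA}, and random step sizes accelerate gradient descent on separable strongly convex functions \cite{APr}. The closest result to ours is due to Davis, Drusvyatskiy and Jiang \cite{DDJ}. They interlace short gradient steps with long Polyak steps and obtain a local \emph{nearly linear} rate, meaning that the iteration count is polynomial in the logarithm of the inverse accuracy. Their objective need not be convex. It must be smooth, have fourth-order growth, and have a Hessian of constant rank along the solution set.

For general convex problems in a fixed dimension, polylogarithmic complexity is known for cutting plane methods \cite{NY}, including recursive versions with small memory \cite{BZJ}. These methods choose each query point from stored cuts.

\subsection{Our Contribution}
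We prove that relaxed proximal splitting converges nearly linearly on \emph{every} problem \eqref{eq:main} if the relaxation parameter is
\[
\omega_t=\max\Big\{1,\ \frac{\rho_t}{\|Tx^t-x^t\|}\Big\}
\]
for a suitable random sequence $(\rho_t)$ drawn in advance. Each iteration costs one gradient and one proximal step, and uses no earlier iterate or gradient. Function values are needed only to report the best point found. The sequence does not depend on $F$, $n$, $x^0$ or the desired accuracy.

The rate is $\exp(-t^{\gamma}/3)$ with $\gamma=1/(6\cdot5^p)$ (Theorem~\ref{th:universal}). Here $p\le n$ is the \emph{defect}, which counts the directions in which the error bound fails. The same run always has the usual $O(1/t)$ guarantee, and has a linear rate whenever the error bound holds. To our knowledge, the result is new even for $f_1=0$, where the method is gradient descent with a varying step size.

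For nuclear norm problems we show that $p\le m(m+1)/2$, where $m$ is the number of singular values of the optimal gradient that equal $\lambda$. This answers the question of \cite{KSL} for all instances, with a nearly linear rate in place of a linear one. Our general exponents are far too weak to be of practical use, and we have not optimized them. For defect one we also give a deterministic rule with complexity $O(\log^2(1/\epsilon))$.

We use three earlier ideas. Geometrically decreasing step lengths go back to Shor and Goffin \cite{Goffin}. Short steps that prepare a long one appear in \cite{DDJ}. Later iterates serve as comparison points in the theory of self-contracted sequences \cite{BD}. The new element is an induction in which every failure to make progress exposes another degenerate direction.

\section{Preliminaries}
\subsection{Proximal Gradient Vector}
Throughout, $0<\alpha\le1/(2L)$ is fixed and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write
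\[
G(x)=x-Tx,\qquad \psi(x)=\|G(x)\|,\qquad \varphi(x)=\dist(x,X^*).
\]
Thus $G/\alpha$ is the proximal gradient vector, and $\psi$ vanishes exactly on $X^*$. The following standard facts are proved in the Appendix.

\begin{lemma}\label{lm:basic}
For all $x,x',z\in\R^n$,
\begin{align}
\alpha\big(F(Tx)-F(z)\big)&\le\ip{G(x)}{x-z}-\tfrac34\psi(x)^2,\label{eq:cut}\\
\|Tx-Tx'\|^2&\le\|x-x'\|^2-\tfrac12\|G(x)-G(x')\|^2.\label{eq:avg}
\end{align}
In particular, $\psi$ is $2$-Lipschitz and $\psi(Tx)\le\psi(x)$.
\end{lemma}

\subsection{Error Bounds}
The \emph{local error bound} \cite{LT,KSL} requires that for each $\nu\ge F^*$ there are $\delta,\tau>0$ such that $\varphi(x)\le\tau\psi(x)$ whenever $F(x)\le\nu$ and $\psi(x)\le\delta$. By \cite[Lemma IV.3]{KSL}, this property does not depend on the step size used to define $\psi$. We relax it by allowing a subspace of exceptional directions.

\begin{definition}\label{def:defect}
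{\bf(Defect)} Problem \eqref{eq:main} has defect at most $p$ on a closed ball $B$, with constant $\tau\ge1$, if there is a subspace $\mathcal U$ of dimension at most $p$ such that for all $y,y'\in B$,
\[
\|y-y'\|\ge\tau\big(\psi(y)+\psi(y')\big)\quad\Longrightarrow\quad
\dist(y-y',\mathcal U)\le\frac{\|y-y'\|}{2\sqrt{p+1}}.
\]
\end{definition}

Defect zero on a ball centered at a solution implies that the solution is unique and that $\varphi\le\tau\psi$ on the ball. At the other extreme, \emph{every problem has defect at most $n$, with $\tau=1$, on every ball}: take $\mathcal U=\R^n$.

Call a unit vector \emph{degenerate} on $B$ if it is a limit of vectors $(y_i-y_i')/\|y_i-y_i'\|$ with $y_i\ne y_i'$ in $B$ and $\psi(y_i)+\psi(y_i')=o(\|y_i-y_i'\|)$.

\begin{lemma}\label{lm:degenerate}
If all degenerate vectors on $B$ lie in a subspace $\mathcal U$ of dimension at most $p$, then the defect on $B$ is at most $p$, for some $\tau$.
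\end{lemma}
\begin{proof}
Otherwise, for each integer $\tau$ some pair violates Definition~\ref{def:defect}. A limit point of the normalized differences is degenerate and does not lie in $\mathcal U$.
\end{proof}

For example, suppose $f_1=0$ and $f_2$ is $C^2$ with a unique minimizer $x^*$. Then $y_i,y_i'\to x^*$, so every degenerate vector lies in the kernel of $\nabla^2f_2(x^*)$. The defect is at most the dimension of this kernel.

\section{Stretched Proximal Splitting (SPS) Method}
\begin{definition}
{\bf(SPS)} Given $x^0$ and a \emph{schedule} of numbers $\rho_t\ge0$, put
\begin{equation}\label{eq:SPS}
y^t=Tx^t,\quad s_t=\psi(x^t),\quad u^t=\frac{G(x^t)}{s_t},\quad d_t=\max\{s_t,\rho_t\},\quad x^{t+1}=x^t-d_tu^t,
\end{equation}
and $\omega_t=d_t/s_t$. If $s_t=0$, then $x^t$ is optimal and we put $u^t=0$, $d_t=0$, $\omega_t=1$. The output after $t$ iterations is the best of the feasible points $y^0,\dots,y^{t-1}$. Its gap is
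\[
\Delta_t=\min_{l<t}F(y^l)-F^*.
\]
\end{definition}

When $\rho_t\le s_t$, this is a PSM step. In all cases,
\begin{equation}\label{eq:facts}
y^t\in[x^t,x^{t+1}],\qquad\|x^{t+1}-y^t\|\le\rho_t,\qquad d_t^2\le d_ts_t+\rho_t^2,\qquad s_{t+1}\le\max\{s_t,3\rho_t\}.
\end{equation}
The last bound follows from the final sentence of Lemma~\ref{lm:basic}. Since $I-\alpha\nabla f_2$ is nonexpansive, the points $y^t$ obey the APS recursion $y^{t+1}=\prox_{\alpha f_1}(y^t-\alpha(\nabla f_2(y^t)+e^t))$ with $\|e^t\|\le\rho_t/\alpha$. The errors here are deliberate, and they are not bounded relative to the step as in \cite{KSL}.

Our schedules are built recursively. Fix an integer $M\ge2$, and put
\begin{equation}\label{eq:sizes}
K_0=M^2,\qquad N_k=M^{14}K_{k-1}^4,\qquad K_k=MN_kK_{k-1}\quad(k\ge1).
\end{equation}
Then $K_k=M^{(23\cdot5^k-15)/4}$.

\begin{definition}\label{def:schedule}
The schedule $\mathcal S_k(r)$ of depth $k$ and scale $r>0$ has $K_k$ entries. It consists of $M$ consecutive \emph{blocks}, numbered $j=0,\dots,M-1$. Block $j$ has scale $r_j=2^{-j}r$.
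\begin{itemize}
\item If $k=0$, each block consists of $M$ zeros.
\item If $k\ge1$, block $j$ consists of $N_k$ \emph{rounds}. Put $r_j'=6r_j/\sqrt{N_k}$. To form a round, draw a copy of $\mathcal S_{k-1}(r_j')$. Then, with probability $M^{-2}$, replace one uniformly chosen entry by $r_j'/M$. This entry is called a \emph{pulse}.
\end{itemize}
All random choices are independent.
\end{definition}

\begin{lemma}\label{lm:schedule}
In every realization of $\mathcal S_k(r)$, the entries from the start of block $j$ onward are at most $r_j/M$, and their squares sum to at most $(49^k-1)r_j^2/M^2$. If $k\ge1$, the squares in one round of block $j$ sum to at most $49^{k-1}(r_j')^2/M^2$.
\end{lemma}
\begin{proof}
Use induction on $k$, the case $k=0$ being trivial. The bound on the entries follows from $r_j'\le r_j$. A round contributes at most $(49^{k-1}-1)(r_j'/M)^2+(r_j'/M)^2$. Block $j$ therefore contributes at most $36\cdot49^{k-1}r_j^2/M^2$. Summing over this and later blocks multiplies the bound by at most $4/3$, and $48\cdot49^{k-1}\le49^k-1$.
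\end{proof}

One infinite schedule can try all depths, scales and values of $M$.

\begin{definition}\label{def:universal}
{\bf(Universal schedule)} The schedule consists of stages $i=0,1,\dots$, where stage $i$ has $2^{i+1}$ entries. Put $M_{i,q}=\lfloor2^{i/(6\cdot5^q)}\rfloor$. Stage $i$ begins with one independent copy of $\mathcal S_q(M^{1/4})$, built with $M=M_{i,q}$, for each $q\ge1$ such that $M_{i,q}\ge7^{4q}$, in increasing order of $q$. Its other entries are zero.
\end{definition}

If stage $i$ contains any copy, then $i>300$, and it contains at most $i$ copies, each of length at most $2^{23i/24}$. Their total length is at most $2^i$. Hence they fit, and the last $2^i$ entries of every stage are zero. By Lemma~\ref{lm:schedule}, the squares in one copy sum to at most $49^qM^{-3/2}\le1/M$. Summing a geometric series in $i$ gives, for every realization,
\begin{equation}\label{eq:total}
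\sum_t\rho_t^2\le\sum_{q\ge1}\frac{2\cdot7^{-4q}}{1-2^{-1/(6\cdot5^q)}}\le\sum_{q\ge1}24\cdot5^q\,7^{-4q}<1.
\end{equation}

\section{Nearly Linear Convergence of SPS}
The analysis rests on three deterministic properties.
\begin{itemize}
\item {\bf Approximate Fej\'er monotonicity:} Step $t$ increases the squared distance to any point at least as good as $y^t$ by at most $\rho_t^2$.
\item {\bf Zooming:} After a block, either the diameter of the remaining trajectory has halved, or there is a direction to which the steps of the block are nearly orthogonal on average.
\item {\bf Trapping:} If a block has diameter at most $r_j$, many of its rounds have diameter at most $r_j'$.
\end{itemize}
We prove these first and then combine them by induction on the depth. In a trapped round, the induction hypothesis will supply one step that is not nearly orthogonal to the direction found by zooming. A pulse hits such steps often enough to give a contradiction.

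Put $\mu_t(z)=\ip{u^t}{x^t-z}$.

\begin{lemma}\label{lm:step}
For every $z$ with $F(z)<\infty$,
\begin{align}
s_t\mu_t(z)&\ge\alpha\big(F(y^t)-F(z)\big)+\tfrac34s_t^2,\label{eq:margin}\\
\|x^{t+1}-z\|^2&\le\|x^t-z\|^2-2\alpha\omega_t\big(F(y^t)-F(z)\big)+\rho_t^2.\label{eq:value}
\end{align}
If $F(z)\le F(y^t)$, then $\mu_t(z)\ge\frac34s_t$ and
\begin{equation}\label{eq:fejer}
\|x^{t+1}-z\|^2\le\|x^t-z\|^2-\tfrac23d_t\mu_t(z)+\rho_t^2.
\end{equation}
\end{lemma}
\begin{proof}
The case $s_t=0$ is immediate. Otherwise \eqref{eq:margin} is \eqref{eq:cut}, and by \eqref{eq:facts},
\[
\|x^{t+1}-z\|^2\le\|x^t-z\|^2-2d_t\mu_t(z)+d_ts_t+\rho_t^2.
\]
Substituting \eqref{eq:margin}, multiplied by $\omega_t$, gives \eqref{eq:value}. If $F(z)\le F(y^t)$, then \eqref{eq:margin} gives $s_t\le\frac43\mu_t(z)$, and \eqref{eq:fejer} follows.
\end{proof}

Let $D[a,c]$ be the diameter of $\{x^a,\dots,x^c\}$. A \emph{best point} of $[a,c)$ is a point among $y^a,\dots,y^{c-1}$ with the smallest objective value. By \eqref{eq:facts}, it lies in the convex hull of $x^a,\dots,x^c$. Suppose $z$ is such a point, $D[a,c]\le r$, and $\sum_{t=a}^{c-1}\rho_t^2\le r^2/256$. Summing \eqref{eq:fejer} gives
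\begin{equation}\label{eq:budget}
\sum_{t=a}^{c-1}d_t\mu_t(z)\le2r^2,
\end{equation}
and every term is nonnegative.

\begin{lemma}\label{lm:zoom}
{\bf(Zooming)} Let $M\ge4$ and $a+M\le b<c$. Suppose that $\rho_t\le r/M$ on $[a,c)$, that $\sum_{t=a}^{c-1}\rho_t^2\le r^2/256$, and that
\[
D[a,c]\le r,\qquad D[b,c]>r/2.
\]
Let $z$ and $z'$ be best points of $[a,c)$ and $[a,b)$, respectively. Then $\|z-z'\|>r/8$. With $w=(z-z')/\|z-z'\|$, we have
\begin{align}
\sum_{t=a}^{b-1}d_t|\ip{u^t}{w}|&\le32r,\label{eq:z1}\\
\psi(z)+\psi(z')&\le32M^{-1/2}\|z-z'\|,\label{eq:z2}\\
|\ip{w}{v}|&\le14\sqrt{c-a}\,\max_{a\le t<c}|\ip{u^t}{v}|\qquad\text{for all }v\in\R^n.\label{eq:z3}
\end{align}
\end{lemma}
\begin{proof}
Write $z'=y^l$ with $l<b$, so that $\|x^{l+1}-z'\|\le\rho_l\le r/16$. If $\|z-z'\|\le r/8$, then \eqref{eq:fejer} gives, for $b\le t\le c$,
\[
\|x^t-z\|^2\le(3r/16)^2+r^2/256<(r/4)^2.
\]
This contradicts $D[b,c]>r/2$. Hence $\|z-z'\|>r/8$.

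On $[a,b)$ both $\mu_t(z)$ and $\mu_t(z')$ are nonnegative, so $|\ip{u^t}{z-z'}|\le\mu_t(z)+\mu_t(z')$. Two applications of \eqref{eq:budget} give \eqref{eq:z1}.

Next, \eqref{eq:facts}, \eqref{eq:budget} and $s_t\le\frac43\mu_t(z)$ imply
\begin{equation}\label{eq:squares}
\sum_{t=a}^{c-1}d_t^2\le\tfrac83r^2+r^2/256\le3r^2.
\end{equation}
The polygonal path through $x^a,\dots,x^c$ therefore has length at most $r\sqrt{3(c-a)}$. Both $z$ and $z'$ lie on it, and its edges are parallel to the vectors $u^t$. Since $8\sqrt3<14$, we obtain \eqref{eq:z3}.

Finally, \eqref{eq:squares} shows that $s_t\le2r/\sqrt M$ for some $t\in[a,b)$. By the last bound in \eqref{eq:facts}, the same inequality then holds for all $t\in[b-1,c]$. Let $y^l$ now denote either best point. If $l$ is the last index of its interval, then $\psi(y^l)\le s_l\le2r/\sqrt M$. Otherwise $F(y^l)\le F(y^{l+1})$, so $s_{l+1}\le\frac43\mu_{l+1}(y^l)\le\frac43\rho_l$. In that case
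\[
\psi(y^l)\le s_{l+1}+2\rho_l\le4r/M\le2r/\sqrt M.
\]
Adding the bounds for $z$ and $z'$ proves \eqref{eq:z2}.
\end{proof}

By the diameter of a time interval $[a,b)$ we mean $D[a,b]$.

\begin{lemma}\label{lm:trap}
{\bf(Trapping)} Let $[a,b)$ be divided into consecutive nonempty intervals $I_1,\dots,I_N$, and put $r'=6r/\sqrt N$. Suppose that $D[a,b]\le r$, that $s_t>\epsilon\ge2^{1-M}r$ on $[a,b)$, and that
\[
\sum_{t=a}^{b-1}\rho_t^2\le\frac{r^2}{256},\qquad\sum_{t\in I_i}\rho_t^2\le\frac{(r')^2}{256}\quad\text{for all }i.
\]
Then at least $N/(4M)-1$ of the intervals have diameter at most $r'$.
\end{lemma}
\begin{proof}
Let $z$ be a best point of $[a,b)$, and put
\[
g_i=\min_{t\in I_i}\alpha\big(F(y^t)-F(z)\big)+\tfrac34\epsilon^2,\qquad E_i=\sum_{t\in I_i}d_t\mu_t(z).
\]
By \eqref{eq:margin}, $g_i\le s_t\mu_t(z)\le r^2$ for $t\in I_i$. Consequently,
\begin{equation}\label{eq:gaps}
\frac{\max_ig_i}{\min_ig_i}\le\frac{4r^2}{3\epsilon^2}<2^{2M},\qquad g_i\sum_{t\in I_i}\omega_t\le E_i.
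\end{equation}
Also $\sum_iE_i\le2r^2$ by \eqref{eq:budget}.

For $i\ge2$, let $y^l$ be a best point of $I_{i-1}$. Start from $\|x^{l+1}-y^l\|\le\rho_l$ and sum \eqref{eq:value} with comparison point $y^l$. Every iterate $x$ of $I_i$, including both endpoints, satisfies
\begin{equation}\label{eq:round}
\|x-y^l\|^2\le\frac{(r')^2}{128}+2\max\{g_{i-1}-g_i,0\}\sum_{t\in I_i}\omega_t.
\end{equation}
Let $Z$ be the number of intervals with diameter at most $r'$. We distinguish three types of indices $i\ge2$.

If $g_i\ge g_{i-1}$, then \eqref{eq:round} shows that $I_i$ has diameter at most $r'$. There are thus at most $Z$ such indices.

If $g_{i-1}/2\le g_i<g_{i-1}$, the right side of \eqref{eq:round} is at most $(r')^2/128+2E_i$. A diameter greater than $r'$ then forces $E_i>(r')^2/9$. This happens for at most $18r^2/(r')^2=N/2$ indices.

The remaining indices have $g_i<g_{i-1}/2$. The first type divides $g_1,\dots,g_N$ into at most $Z+1$ decreasing runs. By \eqref{eq:gaps}, each run contains at most $2M-1$ such drops.

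Altogether $N-1\le Z+N/2+(Z+1)(2M-1)$, which is the claim.
\end{proof}

We now set up the induction. Suppose the defect on a ball $B$ is at most $p$, with constant $\tau$ and subspace $\mathcal U$. Fix $R>0$ and an integer $M$ with
\begin{equation}\label{eq:M}
M\ge1024\max\{\tau^2,7^p\},
\end{equation}
and put
\[
\epsilon=2^{1-M}R,\qquad\eta_k=(MK_k)^{-1/2}.
\]
For $k\le p$ we have $49^k/M^2\le1/256$. Lemma~\ref{lm:schedule} therefore supplies all the hypotheses on $\rho_t$ in Lemmas~\ref{lm:zoom} and~\ref{lm:trap}, at the scale of any block.

Call a list $W=(w_1,w_2,\dots)$ of unit vectors \emph{admissible} if
\[
\dist(w_i,\mathcal U)\le\frac1{2\sqrt{p+1}},\qquad|\ip{w_i}{w_l}|\le\frac{14}{\sqrt M}\quad(i\ne l).
\]
No admissible list has length $p+1$. Indeed, for such a list there would be coefficients with $\sum_i c_i^2=1$ such that $v=\sum_ic_iw_i$ is orthogonal to $\mathcal U$. The first condition would give $\|v\|\le1/2$, and the second would give $\|v\|^2\ge1-14p/\sqrt M\ge1/2$.

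Call a trajectory $x^0,\dots,x^{K_k}$ \emph{$(k,r,W)$-stalled} if
\begin{enumerate}
\item[(S1)] it lies in $B$ and has diameter at most $r$;
\item[(S2)] $s_t>\epsilon$ for all $t<K_k$;
\item[(S3)] $|\ip{u^t}{v}|\le\eta_k$ for all $t<K_k$ and $v\in W$.
\end{enumerate}

\begin{proposition}\label{pr:induction}
Let $0\le k\le p$ and $0<r\le R$, and let $W$ be an admissible list of length $p-k$. From any fixed starting point, the SPS trajectory with schedule $\mathcal S_k(r)$ is $(k,r,W)$-stalled with probability at most $M^{-2}$.
\end{proposition}
\begin{proof}
\emph{Step 1: a stalled trajectory gives a new direction.} Let $a_j$ be the starting time of block $j$. If the trajectory is stalled, then $D[a_0,K_k]\le r_0$ by (S1), while $D[a_{M-1},K_k]>\epsilon\ge r_{M-1}$ by (S2). So for some $j\le M-2$,
\[
D[a_j,K_k]\le r_j,\qquad D[a_{j+1},K_k]>r_j/2.
\]
Apply Lemma~\ref{lm:zoom} at scale $r_j$ with $(a,b,c)=(a_j,a_{j+1},K_k)$. The two best points lie in $B$, and $32M^{-1/2}\le1/\tau$. By \eqref{eq:z2} and Definition~\ref{def:defect}, the resulting unit vector $w$ is within $1/(2\sqrt{p+1})$ of $\mathcal U$. By \eqref{eq:z3} and (S3), $|\ip{w}{v}|\le14/\sqrt M$ for $v\in W$. Hence
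\begin{equation}\label{eq:new}
(W,w)\text{ is admissible},\qquad\sum_{t\text{ in block }j}d_t|\ip{u^t}{w}|\le32r_j.
\end{equation}
For $k=0$ the extended list has length $p+1$, which is impossible. This proves the base case.

\emph{Step 2: pulses detect every admissible new direction.} Let $k\ge1$ and assume the proposition for $k-1$. Write $K=K_{k-1}$ and $N=N_k$. Consider round $i$ of any block $j$, and let $\E_i$ denote expectation conditional on all earlier rounds.

Let $\xi^0,\dots,\xi^K$ be the trajectory from the starting point of the round, driven by its copy of $\mathcal S_{k-1}(r_j')$ \emph{before} the pulse is placed. Let $\bar u^0,\dots,\bar u^{K-1}$ be its directions. Define three random variables:
\begin{itemize}
\item $\chi_i$ is the indicator that $\xi$ is $(k-1,r_j',W)$-stalled;
\item $\beta_i$ is the indicator that this round receives a pulse;
\item $H_i=\beta_i\,\bar u^{\ell}(\bar u^{\ell})^T$, where $\ell$ is the uniformly chosen position.
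\end{itemize}
If $\beta_i=0$, the actual round coincides with $\xi$. If $\beta_i=1$, it coincides with $\xi$ up to $\xi^\ell$, so the pulse is applied in direction $\bar u^\ell$.

For any $w$ such that $(W,w)$ is admissible, the definition of stalling gives
\[
\chi_i\le\mathbf 1\{\xi\text{ is }(k-1,r_j',(W,w))\text{-stalled}\}+\eta_{k-1}^{-2}\sum_{l<K}\ip{\bar u^l}{w}^2.
\]
The induction hypothesis applies to the first term. For the second, $\beta_i$ and $\ell$ are independent of $\xi$, and $\eta_{k-1}^{-2}=MK$. Thus
\begin{equation}\label{eq:detect}
\E_i\chi_i\le M^{-2}+K^2M^3\,w^T(\E_iH_i)\,w.
\end{equation}
For each history, \eqref{eq:detect} holds for all such $w$ simultaneously.

The triples $V_i=(\chi_i,\beta_i,H_i)$ have squared Euclidean norm at most $3$. Martingale differences are orthogonal, so $\E\|\sum_{i=1}^N(V_i-\E_iV_i)\|^2\le3N$. By Chebyshev's inequality and a union bound over the $M$ blocks, with probability at least $1-3M^{-3}\ge1-M^{-2}$ we have
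\begin{equation}\label{eq:conc}
\Big\|\sum_{i=1}^N(V_i-\E_iV_i)\Big\|\le M^2\sqrt N\qquad\text{in every block}.
\end{equation}
This event does not refer to $w$, so we may now choose $w$ depending on the whole trajectory.

\emph{Step 3: stalling is incompatible with \eqref{eq:conc}.} Suppose both occur, and take $j$ and $w$ from Step 1. A pulse in block $j$ has $d_t\ge r_j'/M$. By \eqref{eq:new},
\[
\sum_iw^TH_iw\le\frac{32r_jM}{r_j'}=\frac{16}3M\sqrt N\le M^2\sqrt N.
\]
Sum \eqref{eq:detect}, apply \eqref{eq:conc}, and use $\sqrt N=K^2M^7$. This gives
\[
\sum_i\chi_i\le\frac N{M^2}+M^2\sqrt N+2K^2M^5\sqrt N\le\frac{4N}{M^2},\qquad
\sum_i\beta_i\le\frac N{M^2}+M^2\sqrt N\le\frac{2N}{M^2}.
\]
A round of diameter at most $r_j'$ without a pulse has $\chi_i=1$, because the whole trajectory is stalled and $\eta_k\le\eta_{k-1}$. So at most $6N/M^2$ rounds have diameter at most $r_j'$. By Lemma~\ref{lm:trap}, at least $N/(4M)-1$ do. These bounds are incompatible, since $M\ge1024$ and $N\ge M^2$.
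\end{proof}

We can now state the main results. The first is a bound for a finite run.

\begin{theorem}\label{th:finite}
Let $x^*\in X^*$ and $\|x^0-x^*\|\le R/3$. Suppose the defect on the ball of radius $R/2$ about $x^*$ is at most $p$, with constant $\tau$; the values $p=n$, $\tau=1$ are always allowed. Let $M$ satisfy \eqref{eq:M}. Then SPS with schedule $\mathcal S_p(R)$ performs $K_p\le M^{6\cdot5^p}$ iterations, and with probability at least $1-M^{-2}$,
\[
\Delta_{K_p}\le2^{-M}R^2/\alpha.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:fejer} and Lemma~\ref{lm:schedule}, $\|x^t-x^*\|^2\le R^2/9+R^2/256<R^2/4$. Thus (S1) holds with $r=R$, and (S3) holds for the empty list. By Proposition~\ref{pr:induction} with $k=p$, some $t<K_p$ has $s_t\le2^{1-M}R$ with the stated probability. For this $t$, \eqref{eq:margin} gives $\alpha(F(y^t)-F^*)\le s_tR/2$.
\end{proof}

In each fixed dimension, the number of iterations needed for gap $\delta$ is therefore polynomial in $\log(R^2/(\alpha\delta))$, uniformly over all problems \eqref{eq:main}. The second result needs no knowledge of $p$, $\tau$ or $R$.

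\begin{theorem}\label{th:universal}
Run SPS with the universal schedule on any problem \eqref{eq:main}, from any $x^0$. Fix $x^*\in X^*$, and let $B$ be the ball about $x^*$ of radius $\bar R=(\|x^0-x^*\|^2+1)^{1/2}$.
\begin{enumerate}
\item For every realization, $x^t$ converges to a solution and $\Delta_t\le\bar R^2/(2\alpha t)$.
\item If the local error bound holds, then for every realization $\Delta_t\to0$ R-linearly.
\item Let $p\ge1$ be such that the defect on $B$ is at most $p$, for example $p=n$. Then almost surely
\[
\Delta_t\le\exp\Big(-\tfrac13\,t^{1/(6\cdot5^p)}\Big)\qquad\text{for all sufficiently large }t.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
1) By \eqref{eq:total} and \eqref{eq:value}, all iterates lie in $B$ and $2\alpha\sum_t\omega_t(F(y^t)-F^*)\le\bar R^2$. Since $\omega_t\ge1$, the bound on $\Delta_t$ follows. By \eqref{eq:fejer}, $\sum_ts_t^2<\infty$, so every cluster point $z$ is optimal. The quantity $\|x^t-z\|^2+\sum_{l\ge t}\rho_l^2$ is nonincreasing and has a subsequence tending to zero. Hence $x^t\to z$.

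For the other parts, note that after $t\ge2$ iterations the last completed stage $i$ satisfies $2^i>t/8$.

2) The set $T(B)$ is contained in $B$, and $F$ is bounded on it by \eqref{eq:cut}. Since $\varphi\le\bar R$ on $B$, the local error bound gives $\varphi\le C\psi$ on $T(B)$ for some $C\ge1$. For $x\in T(B)$, \eqref{eq:fejer} with $\rho_t=0$ yields
\[
\varphi(Tx)^2\le\varphi(x)^2-\tfrac12\psi(x)^2\le\big(1-1/(2C^2)\big)\varphi(x)^2.
\]
Also $\alpha(F(Tx)-F^*)\le\varphi(x)^2/3$ by \eqref{eq:cut}. Stage $i$ ends with $2^i$ PSM steps, so the claim follows.

3) For all large $i$, the number $M=M_{i,p}$ satisfies \eqref{eq:M} and $M^{1/4}\ge2\bar R$, and stage $i$ contains a copy of $\mathcal S_p(M^{1/4})$. Condition on the history before this copy. Apply Proposition~\ref{pr:induction} with $k=p$, $r=R=M^{1/4}$ and the empty list. With probability at least $1-M^{-2}$, the copy contains a step $l$ with $s_l\le2^{1-M}M^{1/4}$. For large $i$, this step satisfies
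\[
F(y^l)-F^*\le2^{1-M}M^{1/4}\bar R/\alpha\le e^{-M/2}.
\]
Since $\sum_iM_{i,p}^{-2}<\infty$, the Borel--Cantelli lemma shows that almost surely this happens in all late stages. With $\gamma=1/(6\cdot5^p)\le1/30$, the last completed stage has $M\ge(t/8)^\gamma-1\ge\frac23t^\gamma$ for large $t$.
\end{proof}

\section{Nuclear Norm Regularization as a Problem of Small Defect}
Let $f_1=\lambda\|\cdot\|_*$ on $\R^{n_1\times n_2}$, and let $f_2$ be any convex function with $L$-Lipschitz gradient. If $V\in\partial F(Y)$ and $V'\in\partial F(Y')$, then cocoercivity of $\nabla f_2$ and monotonicity of $\partial f_1$ give
\begin{equation}\label{eq:coco}
\tfrac1L\|\nabla f_2(Y)-\nabla f_2(Y')\|^2\le\ip{\nabla f_2(Y)-\nabla f_2(Y')}{Y-Y'}\le\ip{V-V'}{Y-Y'}.
\end{equation}
In particular $\nabla f_2$ is constant on $X^*$. Write its value as $-\lambda S$. The singular values of $S$ are at most one. Let $m$ of them equal one, and let the columns of $P\in\R^{n_1\times m}$ and $Q\in\R^{n_2\times m}$ be corresponding left and right singular vectors. Strict complementarity would require a solution of rank $m$. We do not assume it.

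\begin{proposition}\label{pr:nuclear}
On every ball, all degenerate vectors lie in
\[
\mathcal U=\{PZQ^T:\ Z=Z^T\in\R^{m\times m}\}.
\]
If $f_2(Y)=h(\mathcal AY)$ with $h$ differentiable and strongly convex on bounded sets, they lie in $\mathcal U\cap\ker\mathcal A$.
\end{proposition}
\begin{proof}
Let $y_i,y_i'$ define a degenerate vector $\Xi$, and put $\delta_i=\|y_i-y_i'\|$, $Y_i=Ty_i$ and $Y_i'=Ty_i'$. Then $(Y_i-Y_i')/\delta_i\to\Xi$. The optimality condition of the proximal step gives
\[
V_i=G(y_i)/\alpha-\nabla f_2(y_i)+\nabla f_2(Y_i)\in\partial F(Y_i),\qquad\|V_i\|=o(\delta_i).
\]
Put $S_i=(V_i-\nabla f_2(Y_i))/\lambda\in\partial\|Y_i\|_*$, and define $V_i'$ and $S_i'$ in the same way. By \eqref{eq:coco}, $\|S_i-S_i'\|=o(\delta_i)$. Every cluster point of the bounded sequence $Y_i$ is optimal, so $S_i\to S$.

If $Y=\bar P\Sigma\bar Q^T$ is a reduced singular value decomposition, every $\bar S\in\partial\|Y\|_*$ has the form $\bar P\bar Q^T+C$ with $\bar P^TC=0$ and $C\bar Q=0$. Hence $\bar S^TY$ is symmetric and $\bar S\bar S^TY=Y$. Write these identities for $(S_i,Y_i)$ and $(S_i',Y_i')$, subtract, divide by $\delta_i$, and pass to the limit. We obtain
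\[
S^T\Xi=\Xi^TS,\qquad SS^T\Xi=\Xi.
\]
The second identity gives $\Xi=PP^T\Xi$, so $S^T\Xi=QP^T\Xi$. This matrix is symmetric with range inside that of $Q$, so it equals $QZQ^T$ with $Z$ symmetric. Thus $\Xi=PZQ^T$.

In the composite case, the middle term of \eqref{eq:coco} is at least a constant times $\|\mathcal A(Y_i-Y_i')\|^2$, while the right side is $o(\delta_i^2)$. Hence $\mathcal A\Xi=0$.
\end{proof}

\begin{corollary}\label{co:nuclear}
For every nuclear norm regularized problem with a solution, part 3) of Theorem~\ref{th:universal} holds with $p=\max\{1,m(m+1)/2\}$. For the matrix LASSO \eqref{eq:mlasso}, one may take $p=\max\{1,\dim(\mathcal U\cap\ker\mathcal A)\}$. In that case there is $c>0$ such that, almost surely for all large $t$, the output is within distance $\exp(-c\,t^{1/(6\cdot5^p)})$ of $X^*$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{pr:nuclear} with Lemma~\ref{lm:degenerate}. For \eqref{eq:mlasso}, the functions $\varphi$ and $F-F^*$ are continuous and semialgebraic, and have the same zeros. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\varphi\le C(F-F^*)^\theta$ on $B$ for some $C,\theta>0$.
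\end{proof}

Ordinary PSM has no guarantee like Theorem~\ref{th:finite}, as a variant of the example in \cite{ZS} shows. On $2\times2$ matrices let
\[
F(Y)=\|Y\|_*+\tfrac12(Y_{11}-2)^2+\tfrac12(Y_{22}-1)^2.
\]
Then $F(Y)-2=\|Y\|_*-{\rm tr}\,Y+\frac12(Y_{11}-1)^2+\frac12Y_{22}^2$, so the unique solution is ${\rm diag}(1,0)$. Take $Y_\sigma=(1,\sigma)^T(1,\sigma)$ with $\sigma>0$. Since $Y_\sigma=\prox_{\alpha f_1}(Y_\sigma+\alpha I)$ and $\nabla f_2(Y_\sigma)={\rm diag}(-1,\sigma^2-1)$, we have $\psi(Y_\sigma)\le\alpha\sigma^2$. But $\varphi(Y_\sigma)\ge\sigma$, so the error bound fails. PSM steps never get longer, so from $Y_\sigma$ the method needs at least $1/(2\alpha\sigma)$ iterations to come within $\sigma/2$ of the solution.

In this example $S=I$, and $\mathcal U\cap\ker\mathcal A$ is a line. For defect one, randomization can be replaced by watching the residual. The resulting rule has the pattern of \cite{DDJ}, but needs no growth condition or function values.

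\begin{proposition}\label{pr:one}
Let $\|x^0-x^*\|\le R$, and suppose problem \eqref{eq:main} has defect at most one, with constant $\tau$, on the ball of radius $R$ about $x^*\in X^*$. Put $K=\lceil18\tau^2\rceil$ and $r=R$, and repeat the following phase.
\begin{quote}
Run batches of $K$ PSM steps until some batch reduces $\psi^2$ by a factor of at most $1+1/(200K)$. Take one SPS step with $\rho=r/2$, and replace $r$ by $5r/6$.
\end{quote}
For $0<\epsilon<R$, a point with $\psi\le\epsilon$ is reached within $O(\tau^4\log^2(2R/\epsilon))$ iterations.
\end{proposition}
\begin{proof}
We stop once $\psi\le\epsilon$. We show by induction that each phase starts within $r$ of $x^*$. PSM steps preserve this bound.

Let $\xi^0,\dots,\xi^K=x$ be the last batch of a phase, and put $s=\psi(x)$ and $u=G(x)/s$. The residuals are nonincreasing, so \eqref{eq:fejer} gives $s\le r\sqrt{2/K}\le r/(3\tau)$. The next point is therefore $x^+=x-ru/2$. If $\|x-x^*\|\le r/3$, then $\|x^+-x^*\|\le5r/6$.

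Otherwise Definition~\ref{def:defect} applies to $x,x^*$. So $x-x^*$ makes an angle of at most $\arcsin(1/\sqrt8)<21^\circ$ with the exceptional line. By \eqref{eq:avg} and the stopping rule,
\[
\sum_{l<K}\|G(\xi^l)-G(\xi^{l+1})\|^2\le2\big(\psi(\xi^0)^2-s^2\big)\le\frac{s^2}{100K}.
\]
Thus $\|G(\xi^l)-su\|\le s/10$ for all $l$, and $\xi^0-x=Ks(u+e)$ with $\|e\|\le1/10$. Definition~\ref{def:defect} therefore also applies to $\xi^0,x$, so $u$ is within $27^\circ$ of the same line. Since $\ip{u}{x-x^*}\ge0$, the angle between $u$ and $x-x^*$ is at most $48^\circ$, and its cosine exceeds $2/3$. Hence
\[
\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac23r\|x-x^*\|+\tfrac14r^2\le\tfrac7{12}r^2<(5r/6)^2.
\]

There are $O(\log(2R/\epsilon))$ phases before $r\le\epsilon$. Since $\psi\le2R$, each phase has $O(K\log(2R/\epsilon))$ batches of $K$ steps.
\end{proof}

\section{Concluding Remarks}
One problem-independent random choice of step lengths makes proximal splitting nearly linearly convergent on every solvable problem \eqref{eq:main}. The defect of the error bound determines the exponent in our rate, and for nuclear norm problems it is bounded in terms of the multiplicity of one singular value.

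The general result falls short of a linear rate, and it concerns the best iterate, not the last. We do not know whether $5^p$ can be replaced by a polynomial in $p$, or whether a deterministic schedule suffices. It would also be interesting to obtain a similar result for block coordinate descent, whose sweeps need not satisfy \eqref{eq:cut}.

\begin{thebibliography}{99}
\bibitem{ANW} A. Agarwal, S. Negahban and M. J. Wainwright, Fast global convergence of gradient methods for high-dimensional statistical recovery, \emph{Ann. Statist.} 40 (2012).
\bibitem{APr} J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, preprint, 2024.
\bibitem{AP} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization, \emph{Math. Program.} 213 (2025).
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
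\bibitem{BZJ} M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization, \emph{NeurIPS}, 2023.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BD} A. B\"ohm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.
\bibitem{BA} J. Bok and J. M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, \emph{COLT}, 2025.
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions, \emph{Math. Program.} 165 (2017).
\bibitem{CW} P. L. Combettes and V. R. Wajs, Signal recovery by proximal forward-backward splitting, \emph{Multiscale Model. Simul.} 4 (2005).
\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.
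\bibitem{DL} D. Drusvyatskiy and A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, \emph{Math. Oper. Res.} 43 (2018).
\bibitem{Goffin} J.-L. Goffin, On convergence rates of subgradient optimization methods, \emph{Math. Program.} 13 (1977).
\bibitem{KSL} M. Kadkhodaie, M. Sanjabi and Z.-Q. Luo, On the linear convergence of the approximate proximal splitting method for non-smooth convex optimization, arXiv preprint, April 2014.
\bibitem{LT} Z.-Q. Luo and P. Tseng, Error bounds and convergence analysis of feasible descent methods: a general approach, \emph{Ann. Oper. Res.} 46 (1993).
\bibitem{NNG} I. Necoara, Yu. Nesterov and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, \emph{Math. Program.} 175 (2019).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
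\bibitem{RA} V. Roulet and A. d'Aspremont, Sharpness, restart, and acceleration, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{Shen} W. Shen, L. Zhu, Y. Hu, C. Li and X. Yang, Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems, arXiv:2603.00333.
\bibitem{Tseng} P. Tseng, Approximation accuracy, gradient methods, and error bound for structured convex optimization, \emph{Math. Program.} 125 (2010).
\bibitem{ZS} Z. Zhou and A. M.-C. So, A unified approach to error bounds for structured convex optimization problems, \emph{Math. Program.} 165 (2017).
\end{thebibliography}

\appendix
\noindent\textbf{Proof of Lemma \ref{lm:basic}}

Let $y=Tx$. Since $G(x)/\alpha-\nabla f_2(x)\in\partial f_1(y)$,
\[
f_1(y)-f_1(z)\le\ip{G(x)/\alpha-\nabla f_2(x)}{y-z}.
\]
Convexity and smoothness of $f_2$ give
\[
f_2(y)-f_2(z)\le\ip{\nabla f_2(x)}{y-z}+\tfrac L2\psi(x)^2.
\]
Adding these and multiplying by $\alpha$, we obtain
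\[
\alpha\big(F(y)-F(z)\big)\le\ip{G(x)}{x-z}-(1-\alpha L/2)\psi(x)^2.
\]
This implies \eqref{eq:cut}, because $\alpha L\le1/2$.

Both $J=I-\alpha\nabla f_2$ and $J=\prox_{\alpha f_1}$ are firmly nonexpansive \cite{BC}, that is,
\[
\|Jx-Jx'\|^2\le\|x-x'\|^2-\|(x-Jx)-(x'-Jx')\|^2.
\]
Apply this inequality to the two maps in turn. The two vectors whose squared norms are subtracted have sum $G(x)-G(x')$. The inequality $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$ then gives \eqref{eq:avg}. Thus $T$ is nonexpansive, so $G$ is $2$-Lipschitz and $\|Tx-T(Tx)\|\le\|x-Tx\|$. \qed

\end{document}
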